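# An Exact, Model-Free Bootstrap for Testing Similarity of Matched Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given two networks on the same nodes, we test whether their edge probability matrices are equal or proportional. Bhadra, Chakraborty, Sengupta and Lahiri proved that a bootstrap calibrates these tests asymptotically, for Frobenius statistics under a stochastic blockmodel whose communities can be recovered without error. We give a resampling scheme that controls the level in finite samples, for every independent-edge model, every sparsity and every statistic, even when the scaling constant is unknown. The scheme first assigns edges common to both networks to just one of them. Without this step, model-free conditional resampling is possible below degree $n^{1/3}$ and impossible above it. We also determine the Frobenius detection boundary for the general sparse $K$-community blockmodel with diverging degree. One polynomial-time statistic, calibrated by the new scheme, attains it without knowing the block probabilities or the scaling constant.

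## 1 Introduction

Suppose that two simple undirected networks are recorded on the nodes $1,\dots,n$, with adjacency matrices $A_1$ and $A_2$. For each pair $e=\{i,j\}$, the entry $A_k(e)$ is Bernoulli with mean $P_k(e)$, and all these variables are independent. Following Bhadra et al. (2019), we study two null hypotheses. The *equality* hypothesis is $P_2=P_1$. The *scaling* hypothesis is $P_2=gP_1$ for some unknown $g>0$.

The main results of Bhadra et al. (their Theorems 3.3 and 3.4) show that a parametric bootstrap estimates the null distributions of two Frobenius statistics with error $o_p(1)$. They assume a stochastic blockmodel (SBM). They also require the expected number of misclassified nodes to be $o(1/n)$, both in the data and in the resamples, which excludes degrees below a multiple of $\log n$. These theorems do not address power.

This paper removes those restrictions and adds a sharp power guarantee.

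1. We construct a test of scaling with finite-sample level, for arbitrary $P_1$ and an arbitrary statistic (Theorem 3.1). Its distributional error is exponentially small in the number of held-out edges.
2. For statistics of the unmodified networks, including those of Bhadra et al., a simple permutation is valid in every model with edge probabilities $o(n^{-2/3})$. Beyond that range, no scheme can estimate the conditional law in total variation (Theorem 3.2).
3. Under the general SBM, our test attains the minimax Frobenius separation, with the exact exponent (Theorems 3.3 and 3.4). The lower bound applies even to tests that know the null parameters and need only be valid under the SBM.

The closest work on calibration is Auerbach (2022), who obtains an exact test of *equality* by swapping $A_1(e)$ and $A_2(e)$ at random. That symmetry is absent when $g\ne1$, and we know of no earlier exact resampling scheme for scaling. Tang et al. (2017) test both hypotheses under the random dot product graph model. Brahma et al. (2026) test a different hypothesis, equality of subspaces. Shao and Le (2024) show that parametric network bootstraps can be biased.

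On the side of power, Jin et al. (2024) give a test of equality that is optimal over a broad mixed-membership class. In the notation of Section 3.2, their condition requires $\Delta^2\gg n$, whereas our boundary for the SBM is at most $\sqrt n$. Gangrade et al. (2018) test for label changes between two balanced communities. They find thresholds up to constant factors, and ask for exact constants and for more communities. Gao and Ma (2019) find the exact boundary in the analogous Gaussian clustering problem. The form of our boundary comes from the theory of independent sparse mixtures (Donoho and Jin, 2004; Cai and Wu, 2014; Kotekal, 2021).

Section 2 presents the method, Section 3 states the theorems, and Section 4 discusses their limits. All proofs are in the supplementary sections S1–S3.

## 2 Problem statement and methodology

Let $U$ be the set of pairs that are edges in at least one network, and put $u_e=\Pr(e\in U)$. An edge of $U$ is *shared* if it lies in both networks, and *single* otherwise. A single edge has *colour* 1 if it lies in $A_1$, and colour 0 if it lies in $A_2$. We hold $U$ fixed and resample only the colours.

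We write $\|P\|_1=\sum_e|P(e)|$ for matrices and $|z|$ for the $\ell_1$ norm of a vector. Total variation distance is denoted by TV. The symbols $\Pr_*$ and $E_*$ refer to resampling given the data.

### 2.1 Test of equality

If $P_1=P_2$, the colours of the single edges are independent fair coins. Redrawing them is Auerbach's test. Algorithm 1 below also covers equality, so that one power analysis serves both problems.

### 2.2 Test of scaling

If $P_2=gP_1$, the odds that a single edge has colour 1 are
$$\frac{1-gP_1(e)}{g\{1-P_1(e)\}}.\tag{1}$$
For $g\neq1$ they depend on the unknown $P_1(e)$. The shared edges can cancel this dependence. For any $\theta\in(0,1)$ put $\Gamma=(1-\theta)P_1-\theta P_2$. Then
$$P_1(e)\{1-P_2(e)\}+(1-\theta)P_1(e)P_2(e)=\theta u_e+\Gamma(e),\tag{2}$$
since both sides equal $P_1(e)-\theta P_1(e)P_2(e)$. Under the null, $\Gamma=0$ for $\theta=1/(1+g)$. So if shared edges receive colour 1 with probability $1-\theta$, every edge of $U$ has colour 1 with probability exactly $\theta$.

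This calls for coins with the unknown bias $\theta$. In the spirit of von Neumann (1951), we make them from the data. The colour of a held-out edge is such a coin. If that edge is shared, it takes the opposite of the colour of the next held-out edge, and so on.

> **Algorithm 1.** Input: $A_1,A_2$, a statistic $T$, a fraction $\eta\in(0,1)$, and a number of resamples $B$.
>
> 1. Put each pair in a set $M$ independently with probability $\eta$. List the *reserve* $R=U\cap M$ and the *test edges* $H=U\setminus M$ in lexicographic order. Let $m=|H|$.
> 2. Cut the list $R$ after every single edge. A run of $j\ge0$ shared edges followed by a single edge of colour $x$ yields the coin $x$ if $j$ is even, and $1-x$ if $j$ is odd. Call the coins $b_1,b_2,\dots$.
> 3. Define $\xi\in\{0,1\}^H$. Single edges keep their colours, and the $l$th shared edge gets $1-b_l$. If the coins run out, give the remaining edges colour 1 and return $p=1$.
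> 4. For scaling, let $\hat\theta$ be the mean of $\xi$, and draw $\xi^{*1},\dots,\xi^{*B}$ as independent uniform permutations of $\xi$. For equality, let $\hat\theta=1/2$ and draw all colours as fair coins.
> 5. Return $p=\big(1+\#\{l:T(\xi^{*l})\ge T(\xi)\}\big)/(B+1)$, and reject if $p\le\alpha$.

The statistic may depend on $M$ and $U$ in any way. For example, one may fit any network model to each colour class and take a Frobenius distance. If $m=0$, we set $\hat\theta=1/2$.

### 2.3 Statistics and estimators

We now define the statistic that is optimal under an SBM with $K$ communities. The labels are estimated from the uncoloured reserve, a form of graph splitting (Abbe and Sandon, 2015; Gangrade et al., 2018). Let $\bar d$ be the average degree of $R$. Delete the edges at nodes of degree above $\bar d^{3/2}$, and take a best rank-$K$ approximation of the resulting adjacency matrix. Cluster its rows by any constant-factor approximation to $K$-means. Call the labels $\hat c_i$.

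- **Cut statistic.** Let $\Xi$ be the symmetric matrix with entries $\xi_e-\hat\theta$ on $H$ and zero elsewhere. With the maximum over vectors of Euclidean norm at most one, put
$$T_{\rm cut}=(nm)^{-1/2}\max\sum_{i,j}\Xi_{ij}\langle v_i,w_j\rangle .$$
This is a semidefinite program of the kind used by Guédon and Vershynin (2016).

- **Block statistic.** Let $H_{kl}$ be the test edges between estimated communities $k$ and $l$. Put
$$T_{\rm block}=m^{-1/2}\max_{k\le l}\Big|\sum_{e\in H_{kl}}(\xi_e-\hat\theta)\Big|.$$

- **Node statistic.** Let $X_{ik}$ and $Y_{ik}$ count the test edges of colours 1 and 0 from node $i$ to estimated community $k$. The *profile* of $i$ is $Z_i=(X_i,Y_i)$. For $z=(x,y)\in\{0,1,\dots\}^{2K}$, define
$$\varphi_\theta(z)=\prod_{k}\binom{x_k+y_k}{x_k}\theta^{x_k}(1-\theta)^{y_k},$$
$$W_z=\#\{i:Z_i=z\},\qquad \bar W_z=\varphi_{\hat\theta}(z)\,\#\{i:X_i+Y_i=x+y\}.$$
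The following is a conditional analogue of higher criticism:
$$T_{\rm node}=\max_{z:\bar W_z>0}\frac{|W_z-\bar W_z|}{(1+|z|)^{K+2}\,\bar W_z^{1/2}}.$$

We set $T_{\max}=\max(T_{\rm cut},T_{\rm block},T_{\rm node})$, with $T_{\max}=0$ if $m=0$. For fixed $K$ it can be evaluated to any fixed accuracy in polynomial time.

## 3 Theoretical results

We first treat calibration, which needs no model, and then power under the SBM.

### 3.1 Bootstrap distributional consistency without a model

Let $\delta_n$ be the probability that the coins run out, and let $\mathcal G=\sigma(M,U,\hat\theta)$.

**Theorem 3.1.** *Suppose the null hypothesis holds, in either problem. For all $n$, $P_1$, $g$, $\eta$, $B$, $T$ and $\alpha\in(0,1)$,*
$$\Pr(p\le\alpha)\le\alpha$$
*and*
$$E\sup_x\big|\Pr{}_*\{T(\xi^*)\le x\}-\Pr\{T(\xi)\le x\mid\mathcal G\}\big|\le2\delta_n.$$
*The second bound also holds for the total variation distance between the two conditional laws of the colouring. If equal values of $T$ are ranked at random, the rejection probability lies between $\lfloor\alpha(B+1)\rfloor/(B+1)-\delta_n$ and $\alpha$.*

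*Moreover, for any $P_1,P_2$ with entries at most $\eta$, proportional or not,*
$$\delta_n\le\exp\{-\eta(1-\eta)(\|P_1\|_1+\|P_2\|_1)/12\}.\tag{3}$$

**Remark 3.1.** For fixed $\eta$, the bound (3) vanishes as soon as the expected number of edges diverges. The theorem therefore covers bounded and vanishing degrees, as well as dense networks. It applies to all six model classes considered by Bhadra et al., and to misspecified fits.

Next we ask whether the shared edges could be left alone. Let $Q_P$ be the conditional law of $(A_1,A_2)$ given $A_1+A_2$ and $\|A_1\|_1$. Let $Q_{\rm perm}$ be the law obtained by permuting the colours of the single edges uniformly.

**Theorem 3.2.** *Let $P_2=gP_1$.*

*(i) If all entries of $P_1$ and $P_2$ are at most $1/2$, then*
$$E\,{\rm TV}(Q_{\rm perm},Q_P)\le\tfrac12\Big[\sum_e\{P_1(e)+P_2(e)\}^3\Big]^{1/2}.$$

*(ii) Fix $g\ne1$, and let $a_n\to0$ with $n^2a_n^3\to\infty$. For every data-dependent law $\hat Q$, some $P_1$ with off-diagonal entries in $\{a_n,2a_n\}$ has $E\,{\rm TV}(\hat Q,Q_P)\ge1/2-o(1)$.*

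**Remark 3.2.** Part (i) calibrates the original statistics of Bhadra et al., with any community detection method, whenever the SBM has degree $o(n^{1/3})$. This range includes the sublogarithmic degrees that their recovery conditions exclude.

### 3.2 Optimal consistency under the SBM

Write $d=na_n$ for the order of the degrees. We use three conditions.

- **(A.1)** $P_1(i,j)=a_n\omega_{c_ic_j}$ for $i\neq j$. Here $K\ge2$, and $\omega$ is a fixed symmetric $K\times K$ matrix with positive entries and distinct rows. The proportion of nodes with $c_i=r$ tends to $\pi_r>0$.
- **(A.2)** $P_2(i,j)=a_n\omega'_{c'_ic'_j}$ for $i\ne j$. The labels $c'_i\in\{1,\dots,K\}$ are arbitrary, and $\omega'$ is bounded but may vary with $n$. For scaling, $\|P_2\|_1/\|P_1\|_1\to\gamma\in(0,\infty)$. For equality, we set $\gamma=1$.
- **(A.3)** $a_n\to0$ and $d\to\infty$. The reserve fraction satisfies $\eta\to0$, $\eta d\to\infty$ and $\eta/a_n\to\infty$.

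Condition (A.1) requires neither assortativity nor full rank. Under (A.2), labels and block probabilities may change together. The choice $\eta=d^{-1/2}+a_n^{1/2}$ always meets (A.3).

For equality and scaling respectively, we measure separation by
$$\Delta^2=a_n^{-1}\|P_2-P_1\|_F^2,\qquad \Delta^2=a_n^{-1}\inf_{g>0}\|P_2-gP_1\|_F^2.$$
Up to bounded factors, $\Delta$ is the population version of the normalized statistics of Bhadra et al.

The *type* of node $i$ is $(c_i,c_i')$. A type $\tau=(r,r')$ is *changed* if $r\ne r'$. Put $\mu_r=(\pi_k\omega_{rk})_{k\le K}$ and $\lambda_\tau=(\mu_r,\gamma\mu_{r'})$. For vectors $z\ge0$, define
$$I(z;\lambda)=\sum_j\Big(z_j\log\frac{z_j}{\lambda_j}-z_j+\lambda_j\Big),\qquad I_\tau=I(\cdot\,;\lambda_\tau),\qquad I_0=\min_kI_{(k,k)}.$$
The boundary is described by
$$\kappa_n=\max_{\tau\text{ changed}}\ \min_{z\ge0}\Big\{dI_\tau(z)+\tfrac12\big(\log n-dI_0(z)\big)_+\Big\},\qquad D=\min_{\tau\text{ changed}}I_0(\lambda_\tau).\tag{4}$$
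We have $D>0$ because the rows of $\omega$ are distinct. Taking $z=\lambda_\tau$ gives $0\le\kappa_n\le\frac12(\log n-dD)_+$.

**Theorem 3.3.** *Assume (A.1)–(A.3), and fix $\alpha\in(0,1)$, $B\ge1/\alpha-1$ and $\epsilon>0$. In either problem, Algorithm 1 with $T_{\max}$ has power tending to one if*

*(i) $\log\Delta^2\ge\kappa_n+\epsilon d$, or*

*(ii) $dD\ge(1+\epsilon)\log n$ and $\Delta\to\infty$.*

**Theorem 3.4.** *Fix $K,\pi,\omega,\gamma$, and let $a_n\to0$ and $d\to\infty$. Consider any tests with asymptotic level $\alpha<1$ along every sequence that satisfies (A.1) and $P_2=\gamma P_1$.*

*(i) If $\kappa_n\ge\epsilon d$ for a fixed $\epsilon>0$, then some sequence satisfying (A.1) and (A.2) has $\log\Delta^2\ge\kappa_n-\epsilon d$ for large $n$, and power at most $\alpha+o(1)$.*

*(ii) For every $h>0$, some such sequence has $\Delta\ge h$ and power bounded away from one for large $n$.*

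**Remark 3.3.** If $d=b\log n$, then $\kappa_n=\kappa(b)\log n$, and the minimax value of $\Delta^2$ is $n^{\kappa(b)+o(1)}$. If $dD\le(1-\epsilon)\log n$, then $\kappa_n/d$ is bounded away from zero. Indeed, for the type attaining $D$, the two terms in (4) cannot vanish together. Thus $dD=\log n$ is the sharp threshold for the parametric condition $\Delta\to\infty$ to suffice.

**Remark 3.4.** Take $K$ equal communities, with $\omega_{\rm in}$ on the diagonal of $\omega$ and $\omega_{\rm out}$ off it. Then
$$D=\min(1,\gamma)(\omega_{\rm in}-\omega_{\rm out})\log(\omega_{\rm in}/\omega_{\rm out})/K.$$
The corresponding constant for exact recovery in the sparser network is $\min(1,\gamma)(\sqrt{\omega_{\rm in}}-\sqrt{\omega_{\rm out}})^2/K$ (Abbe and Sandon, 2015). Their ratio is $x\coth(x/4)>4$, where $x=\log(\omega_{\rm in}/\omega_{\rm out})$. So the test reaches the parametric rate at less than a quarter of the degree needed for exact recovery.

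## 4 Discussion

Calibrating the test of scaling requires neither a network model nor community recovery. Under the SBM, this protection leaves the detection boundary unchanged.

Our resampling is conditional on the union graph, and we make no claim about the pooled parametric bootstrap outside the conditions of Bhadra et al. The power results take $K$ as known and $\omega$ as fixed. At or below $dD\sim\log n$, they locate $\Delta^2$ only up to a factor $e^{o(d)}$. Finding optimal statistics for other models is a natural next step, since Theorem 3.1 already supplies their calibration.

## References

Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. *Proc. FOCS*.

Auerbach, E. (2022). Testing for differences in stochastic network structure. *Econometrica* 90. arXiv:1903.11117.

Berrett, T., Wang, Y., Barber, R. and Samworth, R. (2020). The conditional permutation test for independence while controlling for confounders. *J. R. Stat. Soc. B* 82.

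Bhadra, S., Chakraborty, K., Sengupta, S. and Lahiri, S. N. (2019). A bootstrap-based method for testing similarity of matched networks. arXiv:1911.06869, revised version.

Brahma, R., Agterberg, J. and Chen, Y. (2026). Two-sample hypothesis testing for subspace equality in network data. arXiv:2606.06482.

Cai, T. T. and Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. *IEEE Trans. Inform. Theory* 60.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32.

Gangrade, A., Venkatesh, P., Nazer, B. and Saligrama, V. (2018). Testing changes in communities for the stochastic block model. arXiv:1812.00769.

Gao, C. and Ma, Z. (2019). Testing equivalence of clustering. arXiv:1910.12797.

Guédon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields* 165.

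Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Jin, J., Ke, Z. T., Luo, S. and Ma, Y. (2024). Optimal network pairwise comparison. arXiv:2408.06987.

Kotekal, S. (2021). Statistical limits of sparse mixture detection. arXiv:2104.02507.

Le, C. M., Levina, E. and Vershynin, R. (2017). Concentration and regularization of random graphs. *Random Structures Algorithms* 51. arXiv:1506.00669.

Shao, Z. and Le, C. M. (2024). Parametric bootstrap on networks with non-exchangeable nodes. arXiv:2402.01866.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8.

Tang, M., Athreya, A., Sussman, D., Lyzinski, V., Park, Y. and Priebe, C. (2017). A semiparametric two-sample hypothesis testing problem for random graphs. *J. Comput. Graph. Statist.* 26.

von Neumann, J. (1951). Various techniques used in connection with random digits. *NBS Appl. Math. Ser.* 12.

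# Supplementary materials

Throughout, "w.h.p." means with probability tending to one, and $C$ is a constant that may change between lines.

## S1 Proofs of the bootstrap distributional results

We use a comparison of the type found in Berrett et al. (2020).

**Lemma S1.1.** *Let $\mu,\nu$ be laws of a pair $(G,X)$, and let $Q(\cdot\mid G)$ be a conditional law of $X$ under $\nu$. Then $E_\mu{\rm TV}\{\mu(\cdot\mid G),Q(\cdot\mid G)\}\le2\,{\rm TV}(\mu,\nu)$.*

**Proof.** The left side equals ${\rm TV}(\mu,\mu_G\otimes Q)$. Since $\nu=\nu_G\otimes Q$, it is at most ${\rm TV}(\mu,\nu)+{\rm TV}(\nu_G,\mu_G)$. ∎

### S1.1 Proof of Theorem 3.1

For later use, begin with arbitrary $P_1,P_2$ and $\theta\in(0,1)$. Append to $R$ infinitely many artificial single edges with independent Bernoulli($\theta$) colours. This *extended algorithm* never runs out of coins. It agrees with Algorithm 1 outside an event of probability $\delta_n$.

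Given $(M,U)$, the statuses of the edges (colour 1, colour 0 or shared) are independent. Let $e_j$ be the $j$th reserve edge. Let $x_j$ and $t_j$ be its conditional probabilities of being single with colour 1 and of being shared. Let $q_j$ be the probability that a run started at position $j$ yields the coin 1. Then $q_j=\theta$ for $j>|R|$, and $q_j=x_j+t_j(1-q_{j+1})$ otherwise. By (2),
$$q_j-\theta=\Gamma(e_j)/u_{e_j}-t_j(q_{j+1}-\theta),\qquad j\le|R|.\tag{S1}$$
Whether the $l$th run starts at $j$ is determined by the statuses before $j$. Hence, given the earlier runs, $b_l$ is Bernoulli($q_{j(l)}$), where $j(l)$ is its starting position.

Under the null take $\theta=1/(1+g)$. Then $\Gamma=0$, and backward induction in (S1) gives $q_j=\theta$ for all $j$. So the coins are i.i.d. Bernoulli($\theta$) and independent of the statuses in $H$. Distinct shared edges use distinct coins. By (2), the entries of $\xi$ are therefore i.i.d. Bernoulli($\theta$) given $(M,U)$.

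It follows that in the extended algorithm $\xi,\xi^{*1},\dots,\xi^{*B}$ are i.i.d. given $(M,U,\hat\theta)$. That algorithm rejects with probability at most $\alpha$. Under random ranking the probability is exactly $\lfloor\alpha(B+1)\rfloor/(B+1)$. Algorithm 1 differs only by not rejecting when its coins run out, which gives both level statements. Lemma S1.1 with $G=(M,U,\hat\theta)$ gives the distributional statements.

For (3), let $V_e=1$ if $e$ is a shared edge outside $M$, let $V_e=-1$ if it is a single edge in $M$, and let $V_e=0$ otherwise. These variables are independent, and the coins run out exactly when $\sum_eV_e>0$. Put $\sigma_e=P_1(e)+P_2(e)$. A pair is shared with probability at most $\eta\sigma_e/2$, and single with probability at least $(1-\eta)\sigma_e$. Thus
$$E(3/2)^{V_e}\le1+\eta(1-\eta)\sigma_e\big(\tfrac14-\tfrac13\big).$$
Markov's inequality gives (3). ∎

### S1.2 Proof of Theorem 3.2

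(i) Let $\theta=1/(1+g)$, and let $\mu$ be the law of $(A_1,A_2)$. Let $\nu$ be the law obtained by recolouring the single edges as i.i.d. Bernoulli($\theta$). Under $\nu$, the conditional law in question is $Q_{\rm perm}$.

A pair is single with probability $v_e=\sigma_e-2P_1(e)P_2(e)\ge\sigma_e/2$. Given this, its probability of colour 1 is $\theta-(1-2\theta)P_1(e)P_2(e)/v_e$. Also $P_1(e)P_2(e)=\theta(1-\theta)\sigma_e^2$. Bounding each Bernoulli Kullback–Leibler divergence by the chi-square divergence gives
$${\rm KL}(\mu\,\|\,\nu)\le2(1-2\theta)^2\theta(1-\theta)\sum_e\sigma_e^3\le\tfrac18\sum_e\sigma_e^3.$$
Pinsker's inequality and Lemma S1.1 finish the proof.

(ii) Draw the entries of $P_1$ independently and uniformly from $\{a_n,2a_n\}$. Draw the data, and then draw $P_1'$ from the posterior. The matrices $P_1$ and $P_1'$ have the same joint law with the data, so
$$2E\,{\rm TV}(\hat Q,Q_P)\ge E\,{\rm TV}(Q_P,Q_{P'}).$$
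We show that the right side tends to one.

Call a single edge *up* if $(P_1(e),P_1'(e))=(2a_n,a_n)$, and *down* in the reverse case. Independently across pairs, each outcome has probability of order $a_n$. So w.h.p. we can form $k\asymp n^2a_n$ disjoint couples, each with one up edge and one down edge. Call a couple *split* in a colouring if its two colours differ.

Let $\tilde Q_P$ be the conditional law given only $A_1+A_2$. It is a product law with odds (1). Under it, at least $k/C$ couples are split, except with probability $e^{-k/C}$. The count $\|A_1\|_1$ takes at most $n^2$ values, so w.h.p. its observed value has $\tilde Q_P$-probability at least $n^{-3}$. The exceptional probability under $Q_P$ is then at most $n^3e^{-k/C}\to0$. The same holds for $Q_{P'}$.

Condition further on the colour sum in every couple and on all colours outside the couples. This fixes $\|A_1\|_1$, so the split couples are independent. By (1), the up edge of each has colour 1 with probability $\frac12+\beta$ under $Q_P$ and $\frac12-\beta$ under $Q_{P'}$, where $|\beta|\asymp a_n$. A majority vote separates the two laws with error at most $e^{-ka_n^2/C}+o(1)\to0$. ∎

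## S2 Proof of Theorem 3.3

Put $g=1$ for equality and $g=\|P_2\|_1/\|P_1\|_1$ for scaling. Let $\theta=1/(1+g)$, so that $\theta\to\theta_0=1/(1+\gamma)$ and $\Gamma=\theta(gP_1-P_2)$. In the scaling problem, $\sum_e\Gamma(e)=0$.

By (3) and (A.3), $\delta_n\to0$, so we may analyse the extended algorithm. Chernoff bounds show that w.h.p. $m\asymp nd$ and all degrees are at most $C(d+\log n)=o(\sqrt m)$. Let $\mathcal F$ be generated by $M$, the uncoloured set $R$, and $\hat c$.

### S2.1 Linear statistics and the resampling law

**Lemma S2.1.** *If the weights $h_e\in[-1,1]$ are $\mathcal F$-measurable, then*
$$\sum_{e\in H}h_e(\xi_e-\hat\theta)=\sum_eh_e\Gamma(e)+O_p(\sqrt{nd}+\eta\|\Gamma\|_1).$$
*Moreover, $m(\hat\theta-\theta)=O_p(\sqrt{nd}+\eta\|\Gamma\|_1)$. In particular, $\hat\theta\to\theta_0$ in probability.*

**Proof.** Let $\zeta_e=(1-\theta)A_1(e)-\theta A_2(e)$, and let $e(l)$ be the $l$th shared edge of $H$. Checking the three statuses gives
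$$\sum_{e\in H}h_e(\xi_e-\theta)=\sum_{e\notin M}h_e\zeta_e-\sum_lh_{e(l)}(b_l-\theta).$$
Given $\mathcal F$, the first sum on the right has mean $\sum_{e\notin M}h_e\Gamma(e)$ and variance $O(nd)$. Also $E\sum_{e\in M}|\Gamma(e)|=\eta\|\Gamma\|_1$.

For the second sum, condition also on the data outside $M$. The variables $b_l-q_{j(l)}$ are bounded martingale differences, and they contribute $O_p(\sqrt m)$. The starting positions are distinct, and $t_j\le Ca_n\le1/2$. Hence (S1) gives
$$\sum_l|q_{j(l)}-\theta|\le2\sum_{e\in R}|\Gamma(e)|/u_e.$$
The right side has mean $2\eta\|\Gamma\|_1$.

This proves the expansion with $\theta$ in place of $\hat\theta$. For equality the two coincide. For scaling, taking $h\equiv1$ bounds $m(\hat\theta-\theta)$, and the expansion follows. ∎

**Lemma S2.2.** $T_{\max}(\xi^*)=O_p(1)$.

**Proof.** Hoeffding's (1963) inequality holds both for independent sampling and for sampling without replacement. For $|h_e|\le2$ it gives
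$$\Pr{}_*\Big\{\Big|\sum_{e\in H}h_e(\xi^*_e-\hat\theta)\Big|>t\Big\}\le2e^{-t^2/(8m)}.$$
This handles $T_{\rm block}$. By Grothendieck's inequality, the maximum in $T_{\rm cut}$ is at most twice the maximum of $x^\top\Xi y$ over sign vectors $x,y$. A union bound over the $4^n$ choices, with $t=4\sqrt{nm}$, handles $T_{\rm cut}$.

For $T_{\rm node}$, work on the event that $m\ge n$, all degrees are $o(\sqrt m)$, and $\hat\theta$ is near $\theta_0$. Fix a colour pattern on $l=o(\sqrt m)$ edges. Its probability under permutation is a ratio of falling factorials. This equals its probability under i.i.d. Bernoulli($\hat\theta$) colours times $1+O(l^2/m)$. For equality the factor is exactly one.

Fix $z=(x,y)$ with $\bar W_z>0$, and put $\varphi=\varphi_{\hat\theta}(z)$. For nodes $i,j$ whose total profile is $x+y$, consider
$$E_*(1\{Z_i^*=z\}-\varphi)(1\{Z^*_j=z\}-\varphi).$$
If $i,j$ are distinct and not adjacent in $H$, their edge sets are disjoint, so this is $O(\varphi^2|z|^2/m)$. For each $i$ there are at most $1+|z|$ other choices of $j$, and for these it is $O(\varphi)$. Since $\bar W_z\le n\le m$,
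$$E_*(W^*_z-\bar W_z)^2\le C(1+|z|)^2\bar W_z.$$
Therefore $E_*T_{\rm node}(\xi^*)^2\le C\sum_z(1+|z|)^{-2K-2}<\infty$. ∎

Since $B$ is fixed and $1/(B+1)\le\alpha$, it remains to show that $T_{\max}(\xi)\to\infty$ in probability. It suffices to find, within any subsequence, a further subsequence along which this holds. We therefore pass to subsequences freely.

### S2.2 Alternatives close to the null

Let $s$ be the number of changed nodes and $s_\tau$ the number of type $\tau$. Put
$$\Omega=\max_{k,l}|\omega'_{kl}-g\omega_{kl}|,\qquad S=\max(s,\sqrt n).$$

**Lemma S2.3.** *Suppose $\|\Gamma\|_1=o(nd)$. Along a subsequence, after renaming the labels of $c'$ and $\hat c$, we have $s=o(n)$, $\Omega\to0$ and $\#\{i:\hat c_i\ne c_i\}=o_p(n)$.*

**Proof.** We may assume that $\omega'\to\omega^\infty$ and that the proportion of type $(r,k)$ tends to $\pi_{rk}$. The hypothesis forces $\omega^\infty_{kl}=\gamma\omega_{rq}$ whenever $\pi_{rk}\pi_{ql}>0$. If $\pi_{rk}$ and $\pi_{r'k}$ are both positive, rows $r$ and $r'$ of $\omega$ therefore agree, so $r=r'$. Each column of $(\pi_{rk})$ thus has at most one positive entry, and each row has at least one. After renaming, the matrix is diagonal. This gives the first two claims.

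For the third we use Theorem 2.1 of Le et al. (2017). It concerns an independent-edge graph with adjacency matrix $A$ and maximal edge probability $d_1/n$. With probability at least $1-1/n$, deleting the edges at any set of at most $10n/d_1$ nodes leaves a matrix $A'$ with $\|A'-EA\|_{\rm op}\le C(\sqrt{d_1}+\sqrt{d'})$. Here $d'$ is the maximal degree of $A'$.

The graph $R$ has independent edges with probabilities $\eta u_e$. Put $d_0=\eta d\to\infty$. Then $d_1\asymp d_0$, and $\bar d\asymp d_0$ w.h.p. By Chebyshev's and Markov's inequalities, only $O_p(n/d_0^2)$ nodes are trimmed. Hence $\|A'-EA\|_{\rm op}=O_p(d_0^{3/4})$.

Let $Q=\eta(1+\gamma)a_n(\omega_{c_ic_j})_{i,j}$, which has rank at most $K$. Since
$$\|P_2-\gamma P_1\|_F^2\le Ca_n\|P_2-\gamma P_1\|_1=o(d^2)$$
and $a_n\to0$, we have $\|EA-Q\|_F=o(d_0)$. The best rank-$K$ approximation $\hat Q$ of $A'$ then satisfies
$$\|\hat Q-Q\|_F\le2\sqrt{2K}\,\|A'-Q\|_{\rm op}=o_p(d_0).$$
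The matrix $Q$ has $K$ distinct rows. So the matrix $\bar Q$ of fitted cluster centres also satisfies $\|\bar Q-Q\|_F=o_p(d_0)$.

Distinct rows of $Q$ are at least $d_0/(C\sqrt n)$ apart. All but $o_p(n)$ rows of $\bar Q$ lie within a third of this distance from their targets. Among those rows, different communities fall in different clusters. There are $K$ of each, so these nodes are classified correctly up to renaming. ∎

Renaming does not affect $T_{\max}$.

For $z=(x,y)$, let $\Lambda_0(z)=\sum_k(x_k+y_k)\,{\rm kl}\{x_k/(x_k+y_k),\theta_0\}$, where kl is the Bernoulli Kullback–Leibler divergence. For $\tau=(r,r')$, define $\Lambda_\tau$ in the same way with $\theta_{\tau k}=\mu_{rk}/(\mu_{rk}+\gamma\mu_{r'k})$ in place of $\theta_0$. Put $J_\tau=I(\cdot\,;\mu_r+\gamma\mu_{r'})$ and $J_0=\min_kJ_{(k,k)}$. Direct expansion gives
$$I_\tau(z)=J_\tau(x+y)+\Lambda_\tau(z),\qquad I_0(z)=J_0(x+y)+\Lambda_0(z).$$
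A changed type has $\theta_{\tau k}\ne\theta_0$ for some $k$. Finally, define
$$F_\tau(z)=e^{-dI_\tau(z)},\qquad F_0(z)=e^{-dI_0(z)},\qquad G(z)=e^{-d\Lambda_0(z)}\max_{\sigma\text{ changed}}s_\sigma e^{-dJ_\sigma(x+y)}.$$
Up to small exponential factors, $s_\tau F_\tau$ is the expected number of type-$\tau$ profiles near $dz$. The quantity $G$ plays the same role for the changed nodes after resampling.

**Lemma S2.4.** *Assume the conclusions of Lemma S2.3 and $\|\Gamma\|_1=O(dS)$. Fix $z\ge0$ and $\beta>0$. There is $\varrho>0$ such that the sums $W$ and $\bar W$ of $W_w$ and $\bar W_w$ over $\mathcal Z=\{w:|w-dz|<\varrho d\}$ satisfy the following w.h.p., with $F_\tau,F_0,G$ evaluated at $z$.*

*(a) $\bar W\le e^{\beta d}(nF_0+G)$.*

*(b) If $\tau$ is changed and $s_\tau F_\tau\ge e^{4\beta d}$, then*
$$W-\bar W\ge e^{-\beta d}s_\tau F_\tau-e^{\beta d}\big(1+S\sqrt{F_0}+G\big).$$

**Proof.** Condition on $\mathcal F$. Work on an event, holding w.h.p., where the number of misclassified nodes and the maximal degree of $M$ are bounded by a deterministic $o(n)$.

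*Two auxiliary colourings.* Let $\tilde Z_i$ be the profiles when the shared test edges get independent Bernoulli($1-\theta$) colours. Let $Z_i^\circ$ be the profiles when all test edges get independent Bernoulli($\theta$) colours. In both colourings the pairs outside $M$ are independent. By (2), the states absent, colour 1 and colour 0 have probabilities
$$1-u_e,\qquad\theta u_e+\Gamma(e),\qquad(1-\theta)u_e-\Gamma(e)\tag{S2}$$
in the first colouring. In the second, $\Gamma(e)$ is replaced by zero. Put $\psi_i=\Pr(Z_i^\circ\in\mathcal Z\mid H,\mathcal F)$. Then $\sum_i\psi_i$ is $\bar W$ computed with $\theta$ in place of $\hat\theta$.

*Large deviations.* A profile $Z$ is a sum of independent vectors. Each is zero or a coordinate vector, and is nonzero with probability $O(a_n)$. Hence, if $EZ/d\to\lambda$,
$$d^{-1}\log Ee^{\langle t,Z\rangle}\to\sum_j\lambda_j(e^{t_j}-1).$$
This limit is finite and differentiable everywhere. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $Z/d$ satisfies a large deviation principle with speed $d$ and rate $I(\cdot\,;\lambda)$. The conclusion holds along every such sequence, so the resulting bounds are uniform over nodes and over the conditioning event.

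For a node of type $\sigma$, the rate is $I_\sigma$ for $\tilde Z_i$ and $J_\sigma+\Lambda_0$ for $Z_i^\circ$. Choose $\varrho$ so that all these continuous rates vary by less than $\beta/4$ within distance $2\varrho$ of $z$ in the orthant. For large $n$,
$$e^{-\beta d/2}F_\sigma\le\Pr(\tilde Z_i\in\mathcal Z)\le e^{\beta d/2}F_\sigma,\qquad E\psi_i\le e^{\beta d/2}e^{-d\{J_\sigma(x+y)+\Lambda_0(z)\}}.\tag{S3}$$
The upper bounds remain valid given the state of any one pair, because one pair moves a profile by at most 2.

For an unchanged node, both upper bounds are at most $e^{\beta d/2}F_0$. This bound also holds when some of its pairs follow the first law in (S2) and the rest follow the second. Indeed, $\sum_j|\Gamma(i,j)|=o(d)$, so the limiting mean is the same.

*Variances.* Let $f_i\in[0,1]$ depend only on the pairs at node $i$. Suppose its mean given the state of any one pair is at most $\bar f_i$. Two nodes share only the pair $e=\{i,j\}$. So ${\rm Cov}(f_i,f_j)$ is the covariance of their conditional means given the state of $e$. Those means have variances at most $u_e\bar f_i^2$ and $u_e$. Summing over any set of nodes gives
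$${\rm Var}\sum_if_i\le Cd\sum_i\bar f_i.\tag{S4}$$

*Unchanged nodes.* Pass from the first law in (S2) to the second, one pair at a time. This gives
$$|\Pr(\tilde Z_i\in\mathcal Z)-E\psi_i|\le e^{\beta d/2}F_0\sum_j|\Gamma(i,j)|.$$
Together with (S4), $\|\Gamma\|_1=O(dS)$ and $F_0\le1$, it yields
$$\sum_{i\text{ unchanged}}\big(1\{\tilde Z_i\in\mathcal Z\}-\psi_i\big)=O_p\big(de^{\beta d/2}S\sqrt{F_0}\big).\tag{S5}$$
By Markov's inequality, $\sum_{i\text{ unchanged}}\psi_i=O_p(e^{\beta d/2}nF_0)$.

*Changed nodes.* By (S3), $\sum_{i\text{ changed}}\psi_i=O_p(e^{\beta d/2}G)$. In case (b), count the type-$\tau$ nodes with $\tilde Z_i\in\mathcal Z$. By (S3) and (S4), the variance of this count divided by its squared mean is at most $Cde^{3\beta d/2}/(s_\tau F_\tau)\to0$. So the count exceeds $e^{-\beta d}s_\tau F_\tau$ w.h.p.

*Return to the observed quantities.* Lemma S2.1 gives $\hat\theta-\theta=O_p(S/n)$, and $S/n\to0$. On $\mathcal Z$ we have $\varphi_{\hat\theta}/\varphi_\theta=\exp\{O(d|\hat\theta-\theta|)\}$. Thus, w.h.p. and uniformly on $\mathcal Z$,
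$$|\varphi_{\hat\theta}/\varphi_\theta-1|\le(S/n)e^{\beta d/4}.$$
With the two bounds on $\sum\psi_i$, this proves (a). It also shows that
$$\bar W-\sum_i\psi_i=O_p\{e^{3\beta d/4}(SF_0+G)\}.$$
Finally, there are $O_p(n^2a_n^2)=O_p(d^2)$ shared edges, so $Z_i\ne\tilde Z_i$ for only $O_p(d^2)$ nodes. Combining these bounds with (S5) and the bounds for changed nodes proves (b). ∎

The next lemma finds a profile at which different types of change cannot mask one another.

**Lemma S2.5.** *Suppose $\log s\ge\kappa_n+\epsilon'd$ for some fixed $\epsilon'>0$. Along a subsequence, there are a fixed $z$, a changed type $\tau$ and $\beta>0$ such that*
$$s_\tau F_\tau(z)\ge e^{4\beta d}\max\{1,\ S\sqrt{F_0(z)},\ G(z)\}.$$

**Proof.** It suffices to find a bounded sequence of such points. By continuity, we can then pass to a limit point and reduce $\beta$.

Let $\tau$ be the most frequent changed type, so that $s_\tau\ge s/K^2$. If $s>\sqrt n$, take $z=\lambda_\tau$, where $F_\tau=1$ and $F_0\le e^{-dD}$. If $s\le\sqrt n$, take the minimizer for $\tau$ in (4). The minimum is at most $\frac12\log n$, which forces $I_\tau(z)\le I_{(1,1)}(z)-I_\tau(z)$. The right side is affine and the left side is superlinear, so these minimizers are bounded.

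In both cases, for some $\beta_1>0$ and large $n$,
$$N:=s_\tau F_\tau(z)\ge e^{2\beta_1d}\max\{1,S\sqrt{F_0(z)}\}.$$
Add a small fixed constant to each coordinate of $z$, and reduce $\beta_1$ so that this still holds. The coordinates of $v=x+y$ are now bounded away from zero.

If $G(z)\le e^{-\beta_1d}N$, we are done. Otherwise, let the changed type $\sigma$ attain $N'=\max_\sigma s_\sigma e^{-dJ_\sigma(v)}$. Define $z'=(x',v-x')$ by $x_k'=\theta_{\sigma k}v_k$. Then $\Lambda_\sigma(z')=0$, so
$$s_\sigma F_\sigma(z')=N'>e^{-\beta_1d}e^{d\Lambda_0(z)}N\ge e^{\beta_1d}\max\{1,Se^{-dJ_0(v)/2}\}\ge e^{\beta_1d}\max\{1,S\sqrt{F_0(z')}\}.$$
Also $G(z')=N'e^{-d\Lambda_0(z')}$. Here $\Lambda_0(z')=\sum_kv_k\,{\rm kl}(\theta_{\sigma k},\theta_0)$ is bounded away from zero. So $(z',\sigma)$ has the required property. ∎

### S2.3 Completion of the proof

**Case 1: $\|\Gamma\|_1\ge nd/C$.** The matrix $\Gamma$ is constant on the pairs between any two given types. So for some two types, possibly equal, its sum over those pairs has absolute value at least $\|\Gamma\|_1/K^4$. By Lemma S2.1 and $\eta\to0$, the corresponding sum of entries of $\Xi$ has absolute value at least $nd/C$ w.h.p. Signed indicator vectors are feasible in the definition of $T_{\rm cut}$. Hence $T_{\rm cut}\ge\sqrt d/C$ w.h.p.

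Otherwise we may assume $\|\Gamma\|_1=o(nd)$ and apply Lemma S2.3. Separating the pairs that meet a changed node gives
$$\|\Gamma\|_1\le C(nd\,\Omega+sd),\qquad\Delta^2\le C(nd\,\Omega^2+sd).\tag{S6}$$

**Case 2: $nd\,\Omega/(sd+\sqrt{nd})\to\infty$.** Let $(k,l)$ attain $\Omega$, and let $h$ be the indicator of the corresponding estimated block. At least $n^2/C$ of its pairs have both ends unchanged and correctly classified. Each has the same value $\pm\theta a_n\Omega$ of $\Gamma$. The other pairs contribute $o_p(nd\,\Omega)+O(sd)$ to $\sum_eh_e\Gamma(e)$. By Lemma S2.1 and (S6), w.h.p. $T_{\rm block}\ge\sqrt{nd}\,\Omega/C\to\infty$.

**Case 3: $nd\,\Omega=O(sd+\sqrt{nd})$.** Now (S6) gives $\|\Gamma\|_1=O(dS)$ and $\Delta^2\le C(1+sd)$. The set $\mathcal Z$ of Lemma S2.4 has $O(d^{2K})$ points, each of norm $O(d)$. Therefore
$$W-\bar W\le d^C\,T_{\rm node}\sqrt{\bar W}.\tag{S7}$$

Suppose first that $\log s\ge\kappa_n+\epsilon'd$ for some $\epsilon'>0$. This always holds under hypothesis (i). Take $z,\tau,\beta$ from Lemma S2.5, and put $N=s_\tau F_\tau(z)$. By Lemma S2.4, w.h.p.
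$$W-\bar W\ge\tfrac12e^{-\beta d}N,\qquad\bar W\le2e^{-7\beta d}N^2.$$
Then (S7) gives $T_{\rm node}\to\infty$.

Under hypothesis (ii), $\kappa_n=0$ and $s\ge1$ for large $n$. The only remaining possibility is $1\le s=e^{o(d)}$. Take a changed node $i$, of type $\tau$, and set $z=\lambda_\tau$. Then
$$nF_0\le e^{-dD\epsilon/(1+\epsilon)},\qquad G\le se^{-d\Lambda_0(\lambda_\tau)},\qquad\Lambda_0(\lambda_\tau)>0.$$
Lemma S2.4(a), with $\beta$ small, gives $\bar W\le e^{-d/C}$ w.h.p. On the other hand, $\tilde Z_i/d\to\lambda_\tau$ in probability, and node $i$ meets only $O_p(da_n)=o_p(d)$ shared edges. Thus $W\ge1$ w.h.p., and (S7) again gives $T_{\rm node}\to\infty$. ∎

## S3 Proof of Theorem 3.4

### S3.1 Part (i)

*A dual formula.* Let $\tau=(r,r')$ attain $\kappa_n$. Write $\lambda=\lambda_\tau$ and $\nu_k=\lambda_{(k,k)}$. The functions $\ell_k=I_{(k,k)}-I_\tau$ are affine. The objective in (4) is the maximum of the convex functions $dI_\tau$ and $\frac12(\log n+dI_\tau-d\ell_k)$, $k\le K$.

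Write this maximum as a maximum over convex combinations. The resulting function is convex in $z$ and linear in weights that range over a compact simplex. So the minimum and maximum can be exchanged (Sion, 1958). Parametrize the weights as $(1-t)/(1+t)$ and $2t_k/(1+t)$, where $t_k\ge0$ and $t=\sum_kt_k\le1$. For the maximizing weights,
$$(1+t)\kappa_n=t\log n-d\Psi,\tag{S8}$$
where
$$\Psi=\sup_{z\ge0}\Big\{\sum_kt_k\ell_k(z)-I_\tau(z)\Big\}=\sum_{j=1}^{2K}\Big\{\lambda_j\prod_k\Big(\frac{\lambda_j}{\nu_{kj}}\Big)^{t_k}-\lambda_j-\sum_kt_k(\lambda_j-\nu_{kj})\Big\}.$$

*The priors.* Since $\epsilon d\le\kappa_n\le\frac12\log n$, we have $d=O(\log n)$. Fix a set $V_0$ of $n_0=\lfloor n/d\rfloor$ nodes, and take $\omega'=\gamma\omega$. Outside $V_0$, fix labels $c_i=c_i'$ with proportions tending to $\pi$.

Under the null prior, the nodes of $V_0$ independently get type $(k,k)$, with $k$ uniform. Under the alternative prior, each is instead given type $\tau$, independently, with probability
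$$w=e^{\kappa_n-\epsilon d/2}/n_0.$$
All realizations satisfy (A.1) and (A.2).

Since $n_0w\to\infty$, the alternative has $s\ge n_0w/2$ changed nodes w.h.p. It then has $\Delta^2\ge sd/C$. To see this, choose $q$ with $\omega_{rq}\ne\omega_{r'q}$. For $g$ in a small fixed neighbourhood of $\gamma$, consider the pairs between changed nodes and unchanged nodes of community $q$. They contribute at least $sna_n^2/C$ to $\|P_2-gP_1\|_F^2$. For other $g$, the pairs of unchanged nodes contribute at least $n^2a_n^2/C$. So $\log\Delta^2\ge\kappa_n-\epsilon d$ w.h.p.

It now suffices to show that the two mixtures have total variation distance $o(1)$.

*Reduction to independent nodes.* Edges inside $V_0$ make the nodes dependent. We generate them from richer data that are independent across nodes. Let $\Pi=(1-\delta)I+\delta\mathbf 1\mathbf 1^\top/K$, with $I$ the identity matrix. For a small fixed $\delta>0$, the matrix $\tilde\omega=\Pi^{-1}\omega\Pi^{-1}$ has entries in $(0,C_1)$ for some constant $C_1$.

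Draw independent Erdős–Rényi graphs on $V_0$, one for each network, with edge probabilities $C_1a_n$ and $C_1\gamma a_n$. For every edge of these graphs, each endpoint independently emits a *token* in $\{1,\dots,K\}$. The token is drawn from the row of $\Pi$ indexed by that endpoint's label in the relevant network. Keep an edge with tokens $k,l$ with probability $\tilde\omega_{kl}/C_1$. Since $\Pi\tilde\omega\Pi=\omega$, the kept edges have exactly the SBM law.

Reveal both Erdős–Rényi graphs, all tokens, and all edges between $V_0$ and its complement. The networks can be simulated from these data without the labels in $V_0$. So this can only increase the total variation distance.

Let $O_i$ consist of the tokens and outside edges of node $i\in V_0$. Given the two Erdős–Rényi graphs, the $O_i$ are independent under either prior. Let $f$ be the mass function of $O_i$ under type $\tau$, and $f_k$ its mass function under type $(k,k)$. The two laws of $O_i$ are $f_0=K^{-1}\sum_kf_k$ and $(1-w)f_0+wf$.

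*The Hellinger bound.* We use $\min(1,x)\le x^t$ and $f_0\ge f_k/K$. Summing over values of $O_i$,
$$\begin{aligned}
\mathsf h_i^2&:=\sum\big\{\sqrt{f_0}-\sqrt{(1-w)f_0+wf}\big\}^2\le\sum\frac{w^2(f-f_0)^2}{f_0+wf}\\
&\le w^2+wE_f\min(1,wf/f_0)\le w^2+Kw^{1+t}E_f\prod_k(f/f_k)^{t_k}.
\end{aligned}$$
The last expectation factorizes. Each token contributes at most $K/\delta$. An outside edge indicator with mean $a_nx$ under $f$ and $a_nx_k$ under $f_k$ contributes
$$1+a_n\Big\{x\prod_k(x/x_k)^{t_k}-x-\sum_kt_k(x-x_k)\Big\}+O(a_n^2).$$
The product of these factors is $e^{d\Psi+o(d)}$, uniformly in the weights.

The number of tokens at $i$ is a sum of two independent binomials with bounded means, because $n_0a_n\le1$. So the token factor has bounded expectation. By (S8),
$$E\sum_{i\in V_0}\mathsf h_i^2\le n_0w^2+Cn_0w^{1+t}e^{d\Psi+o(d)}\le2de^{-\epsilon d}+e^{-\epsilon d/2+o(d)}\to0.$$
The total variation distance between two product laws is at most $(\sum_i\mathsf h_i^2)^{1/2}$. Averaging over the Erdős–Rényi graphs proves (i).

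### S3.2 Part (ii)

Take $c'=c$ and $\omega'=\gamma\omega$, except that $\omega'_{11}=\gamma\omega_{11}(1+h'/\sqrt{nd})$. Comparing blocks $(1,1)$ and $(2,2)$ shows that $\Delta\ge h'/C$. Choose $h'$ so that this is at least $h$.

Let $L$ be the likelihood ratio of the null $P_2=\gamma P_1$ to this alternative. Then
$$E_1L^2\le\{1+Ca_nh'^2/(nd)\}^{n^2}\le e^{Ch'^2}.$$
For any test $\phi$, the Cauchy–Schwarz inequality gives $\{E_0(1-\phi)\}^2\le E_1(1-\phi)\,E_1L^2$. The type II error is therefore at least $(1-\alpha)^2e^{-Ch'^2}-o(1)$. ∎
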